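# On the Worst-Case Size and Conditioning of Solutions to Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision needed to solve a semidefinite program (SDP) depends on the size of its solutions and on the conditioning of its optimality conditions. In Khachiyan's classical example of order $n$, every solution takes $2^{\Omega(n)}$ bits to write out. The general upper bound of Porkolab and Khachiyan is $n^{O(\min(m,n^2))}$ bits, where $m$ is the number of dual variables.

We show that, for integer data of bounded magnitude, the worst case is $2^{\Theta(n^2)}$ bits. We construct strictly feasible linear matrix inequalities of order $n$ in which every solution has norm $2^{2^{\Omega(n^2)}}$. We also construct SDPs with a unique, bounded, uniformly strictly complementary solution at which the Alizadeh–Haeberly–Overton Jacobian is nonsingular but has condition number $2^{2^{\Omega(n^2)}}$ under every row scaling. Both constructions carry out $\Omega(n^2)$ successive approximate squarings inside one Schur complement.

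A second construction, which is feasible but not strictly feasible, shows that the worst-case number of bits is $n^{\Theta(m)}$ when $3\le m\le n^{1-\delta}$, for fixed $\delta>0$ and large $n$. We also prove upper bounds, for both size and conditioning, that are linear in $\binom{n(n+1)/2}{m}$. For intermediate $m$, a logarithmic gap in the exponent remains.

## 1 Introduction

Let $\mathbf S^n$ be the space of real symmetric matrices of order $n$, and let $A\bullet B=\operatorname{tr}(A^TB)$. We consider the primal-dual pair

$$\min\{C\bullet X:\ A_k\bullet X=b_k\ (k=1,\dots,m),\ X\succeq0\},\tag{1.1-a}$$

$$\max\Big\{b^Ty:\ Z=C-\sum_{k=1}^m y_kA_k\succeq0\Big\},\tag{1.1-b}$$

where $C,A_k\in\mathbf S^n$ and the $A_k$ are linearly independent. The constraint in (1.1-b) is a linear matrix inequality (LMI) of order $n$ in $m$ variables. A *solution* of (1.1) is a triple with $X,Z\succeq0$ and

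$$\tfrac12(XZ+ZX)=0,\qquad Z+\sum_k y_kA_k=C,\qquad \mathcal AX=b,\tag{1.2}$$

where $\mathcal AX=(A_k\bullet X)_k$. The Jacobian of (1.2), introduced by Alizadeh, Haeberly and Overton [1], is

$$\mathcal J(dX,dZ,dy)=\Big(\tfrac12(Z\,dX+dX\,Z+X\,dZ+dZ\,X),\ \ dZ+\sum_k dy_kA_k,\ \ \mathcal A\,dX\Big).\tag{1.3}$$

We write $\mathcal J^*$ for its value at a solution.

### 1.1 The Size of Solutions

A feasible linear program with integer data has a solution of polynomial bit length. Khachiyan observed that this fails for LMIs. The inequalities $y_1\ge2$, $y_{k+1}\ge y_k^2$ form an LMI, and they force $y_m\ge2^{2^{m-1}}$. Each squaring uses at least one new row of the matrix, so this gives $2^{\Theta(\min(m,n))}$ bits. O'Donnell [9] found the same behavior in sum-of-squares proofs.

Porkolab and Khachiyan [12] proved that a feasible LMI with $L$-bit integer data has a solution with

$$\log\|y\|_2\le L\cdot n^{O(\min(m,n^2))}.\tag{1.4}$$

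For large $m$, the example has exponent $n$ and the bound has exponent $n^2\log n$. For fixed $m$, the example does not grow with $n$ at all.

The known structural explanations of large solutions involve at most $n$ steps. Pataki and Touzov [10] derived Khachiyan-type chains from facial reduction. Their chains have length at most $n$ and exponents at most $2$, the same limits as in Sturm's error bound [16]. On the other hand, the algebraic degree of an SDP, studied by Nie, Ranestad and Sturmfels [8], can be $2^{\Omega(n^2)}$, as Fawzi and Safey El Din [5] showed. But a number of high degree need not be very large or very small, so this does not settle the matter.

### 1.2 Computational Issues

Polynomial-time guarantees for interior-point methods depend on the logarithms of inner and outer radii of the feasible region (see de Klerk and Vallentin [4]). In finite precision, conditioning matters as well. Gu [6] showed that the accuracy of search directions computed by block elimination is governed by the condition number of $\mathcal J$, or of a row-scaled analogue. He proposed the condition number of $\mathcal J$ near the solution as a condition number for the SDP itself.

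Gu generated ill-conditioned test problems by planting tiny off-diagonal blocks in the $A_k$, relative to the eigenbasis of the solution. This raises the question of how ill-conditioned an SDP can be when its data contain no tiny or huge numbers. We find that the off-diagonal block also decides this question. It has $\Theta(n^2)$ entries, and a constant fraction of them can hold successive terms of a Khachiyan chain.

### 1.3 Main Results

We say that a problem has *small data* if all entries of $A_k$, $b$ and $C$ are multiples of $1/8$ in $[-1,1]$. After multiplication by $8$, they are integers of magnitude at most $8$. We prove the following.

- **Conditioning (Theorem 3.1).** For $n=13,21,29,\dots$ there is an SDP with small data, strictly feasible on both sides, with a unique solution at which $\mathcal J^*$ is nonsingular and $\log_2\kappa(\mathcal J^*)\ge2^{(n-3)(n-5)/16}$. The bound holds under every row scaling.
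- **Size (Theorem 4.1).** For $n=22,38,54,\dots$ there is a strictly feasible LMI with small data in which every feasible point satisfies $\log_2\|y\|_2\ge2^{(n-2)(n-6)/64}$.
- **Few variables (Theorem 4.3).** For $3\le m\le n/10$, a feasible LMI with small data can require $(n/m)^{\Omega(m)}$ bits.
- **Upper bounds (Theorem 5.2).** For $L$-bit integer data, the quantity $n^{O(1)}L\binom{n(n+1)/2}{m}$ bounds $\log\|y\|_2$ for some feasible $y$, if there is one. It also bounds $\log\kappa(\mathcal J^*)$, if $\mathcal J^*$ is nonsingular.

Both worst cases are therefore $2^{2^{\Theta(n^2)}}$. To our knowledge, no lower bound beyond $2^{2^{O(n)}}$ was known for either quantity. The improvement is in terms of the matrix order $n$; in terms of the number of nonzero data entries, Khachiyan's example is already exponential.

Two ingredients come from earlier work. Using primal and dual constraints together to evaluate arithmetic circuits is due to Tarasov and Vyalyi [17]; see also Bodirsky, Loho and Skomra [3]. Those constructions spend a separate diagonal block on each operation. Using arithmetic progressions to isolate many scalar products in one matrix product goes back to Ruzsa and Szemerédi [13] and Strassen [15]. Here we order the progressions so that the unwanted products are absorbed by the chain that they perturb, and we certify the whole chain with one well-conditioned multiplier.

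Section 2 builds the chain. Sections 3 and 4 apply it to conditioning and to size. Section 5 gives the upper bounds, and §6 lists what remains open. The lemmas are proved in the Appendix.

### 1.4 Notation and Conventions

We put $N=n(n+1)/2$ and identify $\mathbf S^n$ isometrically with $\mathbf R^N$ by listing the upper triangle, with off-diagonal entries multiplied by $\sqrt2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. Logarithms are to base $2$. The $e_i$ are coordinate vectors. Several LMIs are combined into one by placing them on a block diagonal.

Throughout, $w\ge5$ is an integer with $w\equiv1\pmod 4$, and

$$K=\frac{w(w-1)}4,\qquad R=2^{2^{K+1}}.\tag{1.5}$$

## 2 The Schur Complement and the Squaring Family

### 2.1 The Schur Complement

Let $\mathcal B:\mathbf S^r\to\mathbf R^{r'\times r}$ be linear, with adjoint $\mathcal B^*$, and let $Y_0\in\mathbf R^{r'\times r}$. For $T\in\mathbf S^r$ put

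$$Y(T)=Y_0+\mathcal B(T),\qquad Z(T)=\begin{pmatrix}I&Y(T)\\Y(T)^T&T\end{pmatrix}.\tag{2.1}$$

Then $Z(T)\succeq0$ if and only if $T\succeq Y(T)^TY(T)$.

For $M\in\mathbf S^r$, $P\in\mathbf S^{r'}$ and $Q\in\mathbf R^{r'\times r}$, put

$$X_M(P,Q)=\begin{pmatrix}P&-Q\\-Q^T&M+2\mathcal B^*(Q)\end{pmatrix},\qquad \varphi(P,Q)=2Q\bullet Y_0-\operatorname{tr}P.$$

Expanding the inner product gives

$$X_M(P,Q)\bullet Z(T)=M\bullet T-\varphi(P,Q).\tag{2.2}$$

The first lemma shows that a small solution of $T=Y(T)^TY(T)$ minimizes $M\bullet T$ over $Z(T)\succeq0$ for every $M$ near $I$.

**Lemma 2.1** *Assume that $\|\mathcal B(H)\|_F\le\|H\|_F$ for all $H$. Suppose that $T_*$ and $Y_*=Y(T_*)$ satisfy $T_*=Y_*^TY_*$ and $\|Y_*\|_F\le1/5$. Put $V=\binom{-Y_*}{I}$.*

*(a) For every $M\in\mathbf S^r$, the equation*

$$\Lambda=M+2\mathcal B^*(Y_*\Lambda)\tag{2.3}$$

*has a unique solution $\Lambda\in\mathbf S^r$.*

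*(b) If $\|M-I\|_2\le1/8$, then $\Lambda\succ0$. If $M=I$, then $\frac13I\preceq\Lambda\preceq\frac53I$.*

*(c) With $P_*=Y_*\Lambda Y_*^T$ and $Q_*=Y_*\Lambda$,*

$$X_M(P_*,Q_*)=V\Lambda V^T,\qquad Z(T_*)V=0,\qquad\varphi(P_*,Q_*)=M\bullet T_*.$$

### 2.2 The Squaring Family

We now choose $Y_0$ and $\mathcal B$. Index rows and columns by the residues modulo $w$. For $0\le i<w$ and $1\le s\le(w-1)/4$, define

$$k=(s-1)w+i,\qquad B_k=e_i\,(e_{i-s}+e_{i+s})^T,\qquad\pi_k=\{i-s,\ i+s\}.\tag{2.4}$$

The index $k$ runs through $0,\dots,K-1$. Each $B_k$ has two nonzero entries, and the $B_k$ have disjoint supports. The pairs $\pi_k$ are distinct: since $w$ is odd, a pair determines its midpoint $i$, and then $s$. For $H\in\mathbf S^w$, we write $H_{\pi_k}$ for the off-diagonal entry indexed by $\pi_k$.

**Lemma 2.2** *Let $Y=\sum_{l=0}^{K-1}t_lB_l$. Then*

$$(Y^TY)_{\pi_k}=t_k^2+G_k(t),\tag{2.5}$$

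*where $G_k(t)$ is a possibly empty sum of products $t_lt_{l'}$. In each product $l>k$, and different products have different indices $l'$.*

Thus every unwanted product contains a term that comes later than $t_k$. We feed each output back as the next term by setting

$$Y_0=\tfrac18B_0,\qquad\mathcal B(T)=\sum_{k=1}^{K-1}T_{\pi_{k-1}}B_k.\tag{2.6}$$

Since the $B_k$ have disjoint supports and the $\pi_k$ are distinct,

$$\|\mathcal B(H)\|_F^2+2H_{\pi_{K-1}}^2=2\sum_{k=0}^{K-1}H_{\pi_k}^2\le\|H\|_F^2.\tag{2.7}$$

**Lemma 2.3** *For the choice (2.6) there is $T_*\in\mathbf S^w$ such that $Y_*=Y(T_*)$ satisfies $T_*=Y_*^TY_*$, and the number $\theta=(T_*)_{\pi_{K-1}}$ satisfies*

$$0<\theta\le\frac1{2R},\qquad\|Y_*\|_F^2+\theta^2\le\frac1{25}.\tag{2.8}$$

In the next two sections, $\theta$ always denotes this number.

## 3 Analysis of the Condition Number

### 3.1 The Problem

We enlarge (2.6) by one column and two rows. For $T\in\mathbf S^{w+1}$ with leading $w\times w$ block $T'$, define

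$$\widehat Y(T)=\begin{pmatrix}Y(T')&0\\0&T_{\pi_{K-1}}\\0&0\end{pmatrix}\in\mathbf R^{(w+2)\times(w+1)},$$

and let $\widehat{\mathcal B}$ be its linear part. Call the last two rows $\rho$ and $\rho'$, and put $E=e_\rho e_{\rho'}^T+e_{\rho'}e_\rho^T$. Consider

$$\max_{T,\,v}\ -\operatorname{tr}T\quad\text{subject to}\quad Z=\begin{pmatrix}I+vE&\widehat Y(T)\\\widehat Y(T)^T&T\end{pmatrix}\succeq0.\tag{3.1}$$

The variables are the scalar $v$ and the upper triangular entries of $T$. This is a problem of the form (1.1-b) with small data and linearly independent constraint matrices, and

$$n=2w+3,\qquad m=\tfrac12(w+1)(w+2)+1,\qquad K=\tfrac1{16}(n-3)(n-5).$$

The equality constraints of the corresponding primal problem say that

$$X=\begin{pmatrix}P&-Q\\-Q^T&I+2\widehat{\mathcal B}^*(Q)\end{pmatrix}\quad\text{for some $P,Q$ with }P\bullet E=0.\tag{3.2}$$

### 3.2 Analysis of the Jacobian

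**Theorem 3.1** *Problem (3.1) and its primal are strictly feasible and have a unique solution $(X^*,Z^*,y^*)$. This solution satisfies*

$$\tfrac13I\preceq X^*+Z^*\preceq2I.$$

*The Jacobian $\mathcal J^*$ is nonsingular, and for every nonsingular diagonal matrix $\mathcal D$,*

$$\kappa(\mathcal D\mathcal J^*)\ge R=2^{2^{K+1}}.$$

**Proof.** The matrix $X=I$ satisfies (3.2). The point $T=I$, $v=0$ is strictly feasible in (3.1), because $\widehat{\mathcal B}(I)=0$ and $\|Y_0\|_2<1$.

*The solution.* Take $T_*$ from Lemma 2.3, and put $\widehat T=\operatorname{diag}(T_*,\theta^2)$ and $\widehat Y=\widehat Y(\widehat T)$. Then $\widehat T=\widehat Y^T\widehat Y$. By (2.7) and (2.8), Lemma 2.1 applies to $\widehat{\mathcal B}$, $\widehat T$ and $\widehat Y$. Let $V$ and $\Lambda$ be as in that lemma, with $M=I$. Let $Z^*$ be the matrix in (3.1) at $(T,v)=(\widehat T,0)$, and let $X^*=V\Lambda V^T$.

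Extend $e_\rho$, $e_{\rho'}$ and $E$ by zeros to order $n$. The last two rows of $\widehat Y$ give

$$V^Te_{\rho'}=0,\qquad\|V^Te_\rho\|_2=\theta.\tag{3.3}$$

In particular $V^TEV=0$, so $X^*$ satisfies (3.2). Since $Z^*X^*=0$, we have a solution.

The matrices $X^*$ and $Z^*$ have ranks $w+1$ and $w+2$, which add up to $n$. The nonzero eigenvalues of $Z^*$ are those of $I+\widehat Y\widehat Y^T$, so they lie in $[1,\frac{26}{25}]$. Since $I\preceq V^TV\preceq\frac{26}{25}I$, the nonzero eigenvalues of $X^*$ lie in $[\frac13,\frac53\cdot\frac{26}{25}]$. This proves the bounds on $X^*+Z^*$.

*Nonsingularity.* Let $\mathcal J^*(dX,dZ,dy)=0$. The last two components of (1.3) give $dX\bullet dZ=0$. In a common orthonormal eigenbasis of $X^*$ and $Z^*$, with eigenvalues $x_i$ and $z_i$, the first component reads

$$(z_i+z_j)\,dX_{ij}+(x_i+x_j)\,dZ_{ij}=0.$$

Hence $dZ_{ij}=0$ if $x_i,x_j>0$, and $dX_{ij}=0$ if $z_i,z_j>0$. In the mixed positions, $dX_{ij}$ is a negative multiple of $dZ_{ij}$. Since $dX\bullet dZ=0$, the mixed entries vanish. Therefore

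$$dZ\,V=0\qquad\text{and}\qquad dX=V\,d\Lambda\,V^T\ \text{ for some symmetric }d\Lambda.$$

Write $dy=(dT,dv)$. The two block rows of $dZ\,V=0$ are

$$\widehat{\mathcal B}(dT)=dv\,E\widehat Y,\qquad dT=\widehat{\mathcal B}(dT)^T\widehat Y.$$

The second equation gives $\|dT\|_F\le\|dT\|_F/5$, so $dT=0$. Since $\theta>0$, we have $E\widehat Y\ne0$, and the first equation gives $dv=0$. Thus $dy=0$ and $dZ=0$. Next, $\mathcal A\,dX=0$ implies $d\Lambda=2\widehat{\mathcal B}^*(\widehat Y\,d\Lambda)$, so $d\Lambda=0$ by Lemma 2.1(a). Hence $\mathcal J^*$ is nonsingular. The solution is then isolated, and it is unique because the solution set is convex.

*The lower bound.* Take $dT=0$ and $dv=1$, so that $dZ=E$ and the second component of (1.3) vanishes. With $Z^+$ the pseudoinverse of $Z^*$, take

$$dX=-(X^*EZ^++Z^+EX^*).$$

Let $\Pi=Z^*Z^+$. Then $I-\Pi$ projects onto the range of $V$, so $V^TEV=0$ gives $\Pi EX^*=EX^*$. Consequently,

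$$Z^*dX+dX\,Z^*=-(\Pi EX^*+X^*E\Pi)=-(EX^*+X^*E),$$

and the first component of (1.3) vanishes too.

The two terms in $dX$ are orthogonal, and $\|Z^+\|_2\le1$. By (3.3),

$$\|dX\|_F\le\sqrt2\,\|X^*E\|_F\le\sqrt2\,\|V\|_2\|\Lambda\|_2\,\theta\le2\sqrt2\,\theta.$$

The vector $d=(dX,dZ,dy)$ has norm at least $\|E\|_F=\sqrt2$. Let $\mathcal D_3$ be the last $m\times m$ block of $\mathcal D$. Then $\mathcal D\mathcal J^*d=(0,0,\mathcal D_3\mathcal A\,dX)$, so

$$\sigma_{\min}(\mathcal D\mathcal J^*)\le2\theta\,\|\mathcal D_3\mathcal A\|_2.$$

Since $\mathcal D_3\mathcal A$ is a submatrix of $\mathcal D\mathcal J^*$, we also have $\sigma_{\max}(\mathcal D\mathcal J^*)\ge\|\mathcal D_3\mathcal A\|_2$. Hence $\kappa(\mathcal D\mathcal J^*)\ge1/(2\theta)\ge R$. ∎

The ill-conditioning is of the kind seen in the Type-II problems of [6]. In the eigenbasis of the solution, the constraint matrix of $v$ has an off-diagonal block of size $O(\theta)$. Here that block is produced by the SDP itself. For $n=101$, Theorem 3.1 gives $\log\kappa(\mathcal J^*)\ge2^{589}$.

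## 4 Analysis of the Size of Solutions

### 4.1 A Strictly Feasible LMI

We return to (2.6). Let $\pi_{K-1}=\{a,a'\}$, and put

$$M=I+\tfrac18\,(e_ae_{a'}^T+e_{a'}e_a^T).$$

The objectives $\operatorname{tr}T$ and $M\bullet T$ have the same minimizer $T_*$, and their minima differ by $\theta/4$. We expose this difference by combining the LMI with the dual of the second problem:

$$Z(T)\succeq0,\qquad X_M(P,Q)\succeq0,\qquad\begin{pmatrix}u&1\\1&\varphi(P,Q)-\operatorname{tr}T\end{pmatrix}\succeq0.\tag{4.1}$$

The variables are $u$, the entries of $Q$, and the upper triangular entries of $T$ and $P$. For $1\le k<K$, the matrix $2\mathcal B^*(Q)$ has the entry $B_k\bullet Q$ in the two positions $\pi_{k-1}$, and it is zero elsewhere. So (4.1) has small data. Every variable occurs as a matrix entry, so the constraint matrices are linearly independent. The dimensions are

$$n=4w+2,\qquad m=2w^2+w+1,\qquad K=\tfrac1{64}(n-2)(n-6).$$

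**Theorem 4.1** *The LMI (4.1) is strictly feasible. Every feasible point satisfies*

$$0<\varphi(P,Q)-\operatorname{tr}T\le\frac1{8R}\qquad\text{and}\qquad u\ge8R=8\cdot2^{2^{K+1}}.$$

**Proof.** By (2.7) and (2.8), Lemma 2.1 applies. With the objective matrix $I$, it provides a positive semidefinite $X_I$ whose value of $\varphi$ is $\operatorname{tr}T_*$. By (2.2), $Z(T)\succeq0$ therefore implies $\operatorname{tr}T\ge\operatorname{tr}T_*$.

Next, $X_M(P,Q)\succeq0$ and $Z(T_*)\succeq0$ imply $\varphi(P,Q)\le M\bullet T_*$, again by (2.2). Hence

$$\varphi(P,Q)-\operatorname{tr}T\le(M-I)\bullet T_*=\frac\theta4\le\frac1{8R}.$$

The last block of (4.1) forces the left side to be positive and $u$ to be at least its reciprocal.

For strict feasibility, take $(P_*,Q_*)$ from Lemma 2.1 with the objective matrix $M$. At $(T_*,P_*,Q_*)$, the first two blocks of (4.1) are positive semidefinite and $\varphi-\operatorname{tr}T=\theta/4>0$. At $(T,P,Q)=(I,I,0)$, the first two blocks are positive definite. A sufficiently short step from the first point toward the second makes both blocks positive definite and keeps $\varphi-\operatorname{tr}T$ positive. Now take $u$ large. ∎

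**Corollary 4.2** *Write (4.1) in the form of the constraint in (1.1-b).*

*(a) Decreasing one diagonal entry of $C$ by $1/R$ makes this strictly feasible LMI infeasible.*

*(b) Let $0<\tau<1$. If $Z_0\succeq I$ and $Z_{j+1}\succeq(1-\tau)Z_j$ for all $j$, then no $Z_j$ with $j\le2^{K+1}/\log\frac1{1-\tau}$ is the slack matrix of a feasible point.*

**Proof.** Whenever the first two blocks of (4.1) are positive semidefinite, the last diagonal entry is at most $1/(8R)$. This proves (a). In (b), $Z_j\succeq(1-\tau)^jI\succeq R^{-1}I$, so the last diagonal entry of $Z_j$ is too large. ∎

The hypothesis on successive iterates in (b) holds whenever each step goes at most a fixed fraction $\tau$ of the way to the boundary, as in [1, 6]. Started at $Z_0=I$, such a method needs $2^{\Omega(n^2)}$ iterations to become exactly dual feasible, whatever its search direction.

### 4.2 A Variation with Few Variables

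When $m$ is much smaller than $n$, the spare rows can raise the exponent at each link of the chain. Fix $\ell\ge1$ and $d\ge2$. Put

$$S_i=\begin{pmatrix}p_i&-q_i\\-q_i&1\end{pmatrix},\qquad S_i[\alpha,\beta]=p_i\alpha^2-2q_i\alpha\beta+\beta^2.$$

Here $q_0=1/2$ and $p_0=1/4$ are constants, while $p_i$ and $q_i$ are variables for $1\le i\le\ell$. Let $H_i\in\mathbf S^{d+1}$ be the matrix of the quadratic form

$$\frac12\sum_{j=0}^{d-1}S_{i-1}[z_j,z_{j+1}]-\frac14S_i[z_0,z_d].\tag{4.2}$$

Consider the LMI

$$S_i\succeq0,\quad H_i\succeq0\quad(1\le i\le\ell),\qquad\begin{pmatrix}u&1\\1&p_\ell\end{pmatrix}\succeq0.\tag{4.3}$$

It has small data and linearly independent constraint matrices.

**Theorem 4.3** *The LMI (4.3) has $2\ell+1$ variables and order $\ell(d+3)+2$. It is feasible, and every feasible point satisfies $\log u\ge2d^{\ell}$.*

**Proof.** We show by induction that every feasible point has $q_i=2^{-d^i}$ and $p_i=q_i^2$. This holds for $i=0$. Assume it for $i-1$, and write $q=q_{i-1}$. Then $S_{i-1}[\alpha,\beta]=(\beta-q\alpha)^2$.

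At $z_j=q^j$, the sum in (4.2) vanishes, so $H_i\succeq0$ gives $S_i[1,q^d]\le0$. Since $S_i\succeq0$, the vector $(1,q^d)^T$ lies in the kernel of $S_i$. Hence $q_i=q^d$ and $p_i=q_i^2$. The last block of (4.3) then gives $u\ge1/p_\ell=2^{2d^\ell}$.

Conversely, give $p_i$ and $q_i$ these values, so that $S_i\succeq0$. For $q=q_{i-1}\le1/2$, the Cauchy–Schwarz inequality gives

$$(z_d-q^dz_0)^2=\Big(\sum_{j=0}^{d-1}q^{d-1-j}(z_{j+1}-qz_j)\Big)^2\le\frac43\sum_{j=0}^{d-1}(z_{j+1}-qz_j)^2.$$

Thus $H_i\succeq0$, and $u=1/p_\ell$ completes a feasible point. ∎

For $3\le m\le n/10$, take $\ell=\lfloor(m-1)/2\rfloor$ and $d=\lfloor(n-2)/\ell\rfloor-3$. Then $\ell\ge m/4$ and $d\ge n/m$. The LMI has at most $m$ variables and order at most $n$, and it forces

$$\log u\ge(n/m)^{m/4}.\tag{4.4}$$

### 4.3 A Variation with Many Vertices

The family (2.4) also has a geometric consequence. A *vertex* of a convex set is a point whose normal cone has full dimension. The degree bounds of [5] limit the feasible set of an LMI of order $n$ to $2^{O(n^2)}$ vertices, while the set of correlation matrices has $2^{n-1}$. The upper bound has the right exponent.

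**Proposition 4.4** *There is an LMI of order $2w+1$ with real data whose feasible set is compact, has nonempty interior, and has at least $2^K$ vertices.*

**Proof.** For $\eta>0$, put $Y=\sum_k\eta^{2^k}x_kB_k$ and fix $T_{\pi_k}=\eta^{2^{k+1}}$ for all $k$. Let $y$ consist of $x\in\mathbf R^K$ and the remaining upper triangular entries of $T\in\mathbf S^w$. Then $\Gamma(y)=T-Y^TY\succeq0$ is equivalent to an LMI of order $2w$ in $w(w+1)/2$ variables.

By Lemma 2.2, the equation $\Gamma(y)_{\pi_k}=0$ has the form $x_k^2+\eta\,g_k(x,\eta)=1$, with $g_k$ a polynomial. At $\eta=0$, these $K$ equations have $2^K$ nonsingular real solutions. By the implicit function theorem, the solutions persist for small $\eta>0$. Fix such an $\eta$. Choosing the remaining entries of $T$ gives $2^K$ zeros $y_*$ of $\Gamma$. At each of them, $D\Gamma(y_*)$ is block triangular and nonsingular. So $\Gamma$ takes positive definite values nearby, and the feasible set has nonempty interior.

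Since $\Gamma$ is concave in the semidefinite order, every feasible $y$ satisfies $D\Gamma(y_*)(y-y_*)\succeq\Gamma(y)\succeq0$. The normal cone at $y_*$ therefore contains the image of the semidefinite cone under the nonsingular map $-D\Gamma(y_*)^*$. So $y_*$ is a vertex. A sufficiently large upper bound on $\operatorname{tr}T$ adds one row, keeps these vertices, and makes the set compact. ∎

## 5 Upper Bounds

After the linear equations in (1.2) are eliminated, what remains is a system of $N$ equations that are affine in each of two groups of variables, of sizes $m$ and $N-m$. We use this structure to bound its solutions.

Bounds of the form $L\cdot2^{O(n^2)}$ also follow from general real algebraic geometry [2], and height bounds for multihomogeneous systems are given by Safey El Din and Schost [14]. The next lemma is a version that allows limits along a central path. Its proof combines Perron's dimension count [11] with Siegel's lemma. The *length* of a polynomial is the sum of the absolute values of its coefficients.

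**Lemma 5.1** *Divide the variables $\xi\in\mathbf R^r$ into two groups of sizes $r_1$ and $r_2$. Let $F_1,\dots,F_r$ and $g$ be integer polynomials of length at most $2^h$, where $h\ge1$. Assume that in each group the $F_i$ have degree at most $1$ and $g$ has degree at most $e$, where $e\ge1$. Let $f\in\{0,1,2\}^r$.*

*Suppose that for every small $\mu>0$ there is a point $\xi(\mu)$ at which $F=\mu f$ and $DF$ is nonsingular. If $g(\xi(\mu))$ has a finite nonzero limit $\gamma$ as $\mu\to0$, then*

$$\big|\log|\gamma|\big|=O\Big(h\,e\,r^2\binom r{r_1}\Big).$$

**Theorem 5.2** *Let the data in (1.1) be integers of magnitude at most $2^L$, where $L\ge1$ and $n\ge2$. For a suitable absolute constant $c$, put $\Delta=n^cL\binom Nm$.*

*(a) If (1.1-b) is feasible, it has a feasible point with $\|y\|_2\le2^\Delta$.*

*(b) If (1.1) has a solution at which $\mathcal J^*$ is nonsingular, then $\kappa(\mathcal J^*)\le2^\Delta$.*

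**Proof.** By Cramer's rule, the null space of $\mathcal A$ has a basis $W_1,\dots,W_{N-m}$ of integer matrices whose entries have $n^{O(1)}L$ bits.

(a) Put

$$X=I+\sum_jx_jW_j,\qquad Z=C+\varepsilon I-\sum_ky_kA_k.$$

Let $F$ consist of $\varepsilon$ and the upper triangular entries of $XZ+ZX$. The two groups of variables are $(\varepsilon,y)$ and $x$. Let $f$ consist of $1$ and the upper triangular entries of $2I$, and let $g=\operatorname{tr}Z$.

For $\varepsilon=\mu>0$, both $X$ and $Z$ can be made positive definite. By the existence of the central path for a strictly feasible primal-dual pair, there is a point $\xi(\mu)$ with $\varepsilon=\mu$, $X,Z\succ0$ and $XZ=\mu I$. At this point $F=\mu f$.

A null vector of $DF(\xi(\mu))$ has $d\varepsilon=0$, and hence $dX\bullet dZ=0$. In a common eigenbasis of $X$ and $Z$, each $dX_{ij}$ is a negative multiple of $dZ_{ij}$. So $dX=dZ=0$, and $DF(\xi(\mu))$ is nonsingular.

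Let $\bar Z$ be a feasible slack matrix of (1.1-b) with the smallest trace $\gamma$. It exists by compactness. At $\xi(\mu)$, the matrices $X-I$ and $Z-\bar Z-\mu I$ are orthogonal, so

$$\operatorname{tr}Z-\gamma-n\mu=X\bullet Z-X\bullet(\bar Z+\mu I)\le n\mu.$$

Thus $Z$ stays bounded as $\mu\to0$. Its limit points are feasible slack matrices, so $g(\xi(\mu))\to\gamma$. By Lemma 5.1, either $\gamma=0$ or

$$\log\gamma\le n^{O(1)}L\binom{N+1}{m+1}\le n^{O(1)}L\binom Nm.$$

The entries of $\bar Z$ have magnitude at most $\gamma$. Cramer's rule applied to $\sum_ky_kA_k=C-\bar Z$ now bounds $y$.

(b) Choose an integer $\delta>0$ and an integer matrix $X_0\in\mathbf S^n$, with $n^{O(1)}L$ bits per entry, such that $\mathcal AX_0=\delta b$. Put

$$\delta X=X_0+\sum_jx_jW_j,\qquad Z=C-\sum_ky_kA_k.$$

Let $F$ consist of the upper triangular entries of $\delta(XZ+ZX)$. The solution gives a zero $\xi^*=(y^*,x^*)$ of $F$. A nonzero null vector of $DF(\xi^*)$ would give one of $\mathcal J^*$, so $DF(\xi^*)$ is nonsingular. Lemma 5.1 therefore applies with $f=0$ and $\xi(\mu)=\xi^*$.

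Let $\widetilde{\mathcal J}$ be the matrix of $2\delta\mathcal J$ in the coordinates given by the unweighted upper triangular entries. Its entries are affine in $(y,x)$, with integer coefficients of $n^{O(1)}L$ bits. We apply the lemma with $g$ equal to each coordinate that is nonzero at $\xi^*$, and then with $g=\det\widetilde{\mathcal J}$. This shows that, at $\xi^*$, both $\log\|\widetilde{\mathcal J}\|_2$ and $-\log|\det\widetilde{\mathcal J}|$ are at most $n^{O(1)}L\binom Nm$. Finally,

$$\kappa(\mathcal J^*)\le2\,\kappa(\widetilde{\mathcal J})\le\frac{2\,\|\widetilde{\mathcal J}\|_2^{2N+m}}{|\det\widetilde{\mathcal J}|}.\qquad∎$$

Multiplying small data by $8$ leaves $X$ and $y$ unchanged and changes $\kappa(\mathcal J^*)$ by a bounded factor. Since $\binom Nm\le2^N$, Theorems 3.1 and 4.1 are optimal up to the constant that multiplies $n^2$.

To compare the bounds for all $m$, consider the feasible LMIs with small data, at most $m$ variables, and order at most $n$. Let $s(m,n)$ be the largest value among them of $\min\{\log(2+\|y\|_2):y\text{ feasible}\}$.

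**Corollary 5.3** *There are absolute constants $c_1,c_2,m_0>0$ such that, for $m_0\le m\le n^2/4$,*

$$c_1\,m\log\Big(2+\frac nm\Big)\le\log s(m,n)\le c_2\,m\log\frac{n^2}m.$$

**Proof.** The upper bound follows from Theorem 5.2(a). Indeed, $\binom N{m'}\le(3N/m)^m$ for $m'\le m$, and $\log n\le m\log(n^2/m)$ in the stated range.

If $n\ge10m$, the lower bound follows from (4.4). Otherwise $\log(2+n/m)\le\log12$, and we take the largest $w\equiv1\pmod4$ with $w\le\sqrt m/2-1$. Then $4w+2\le n$, $2w^2+w+1\le m$ and $K=\Omega(m)$. Theorem 4.1 gives the result. ∎

## 6 Conclusions and Future Work

An SDP of order $n$ can perform $\Theta(n^2)$ successive approximate squarings, although facial reduction has at most $n$ steps. As a result, for small data, the worst-case norm of a smallest feasible point and the worst-case finite value of $\kappa(\mathcal J^*)$ are both $2^{2^{\Theta(n^2)}}$. For conditioning, this remains true under strict feasibility, bounded solutions, uniform strict complementarity and arbitrary row scaling.

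The bounds in Corollary 5.3 match up to constant factors when $m=\Theta(n^2)$, and when $m\le n^{1-\delta}$ for fixed $\delta>0$. In between, they differ by a factor $O(\log n)$, and we have not closed this gap. For example, we do not know whether $s(n,n)$ is $2^{\Theta(n)}$, $n^{\Theta(n)}$, or something in between. The best constants in the exponents are also unknown.

These results concern explicit solutions, conditioning and a standard step-length rule. They give no lower bound on the complexity of deciding feasibility, since an algorithm may represent very large or very small numbers implicitly.

## Appendix

### A Proofs of the Lemmas in §2

**Proof of Lemma 2.1.** The adjoint $\mathcal B^*$ does not increase the Frobenius norm. Hence

$$\|2\mathcal B^*(Y_*\Lambda)\|_2\le2\|Y_*\Lambda\|_F\le\tfrac25\|\Lambda\|_2.$$

The right side of (2.3) is therefore a contraction on $\mathbf S^r$, which proves (a).

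The same estimate gives $\|\Lambda\|_2\le\frac53\|M\|_2$ and $\|\Lambda-M\|_2\le\frac23\|M\|_2$. For $M=I$, this is the second claim in (b). If $\|M-I\|_2\le\frac18$, then $\|\Lambda-I\|_2\le\frac18+\frac34<1$, which is the first.

For (c), note that

$$V\Lambda V^T=\begin{pmatrix}Y_*\Lambda Y_*^T&-Y_*\Lambda\\-\Lambda Y_*^T&\Lambda\end{pmatrix}.$$

This equals $X_M(P_*,Q_*)$ by (2.3). The identity $Z(T_*)V=0$ follows from $T_*=Y_*^TY_*$. The last claim then follows from (2.2). ∎

**Proof of Lemma 2.2.** Let $k$ correspond to $(i,s)$, and put $\bar s=(w-1)/4$. We have

$$(Y^TY)_{\pi_k}=\sum_jY_{j,i-s}\,Y_{j,i+s}.$$

The term $j=i$ is $t_k^2$. A row $j\ne i$ contributes only if there are integers $s',s''$ with

$$j-(i-s)\equiv s',\qquad(i+s)-j\equiv s''\pmod w,\qquad1\le|s'|,|s''|\le\bar s.$$

Its contribution is then the product of the terms with indices $(|s'|-1)w+j$ and $(|s''|-1)w+j$.

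The integer $s'+s''-2s$ is divisible by $w$ and has magnitude at most $4\bar s<w$. So $s'+s''=2s$. Since $j\ne i$, we have $s'\ne s$, and hence $\max(s',s'')>s$. One of the two indices, which we call $l$, is thus at least $sw>k$. The other index $l'$ is congruent to $j$ modulo $w$, so different rows give different $l'$. ∎

**Proof of Lemma 2.3.** Put

$$\alpha_k=8^{-2^k},\qquad\beta_k=\tfrac12\,4^{-2^k}.$$

Then $\alpha_k\le\beta_k$, $\alpha_0=\beta_0=\frac18$, $\alpha_k^2=\alpha_{k+1}$ and $\beta_k^2=\frac12\beta_{k+1}$. Moreover,

$$\sum_{k\ge1}\beta_k\le\frac1{32}\sum_{j\ge0}16^{-j}=\frac1{30},\qquad\sum_{k\ge0}\beta_k<\frac16.$$

Fix $t_0=\frac18$, and let $(t_1,\dots,t_K)$ range over the box $\alpha_k\le t_k\le\beta_k$. Define

$$\Psi(t)_{k+1}=t_k^2+G_k(t),\qquad0\le k<K.$$

The $\beta_k$ are decreasing, so Lemma 2.2 gives

$$0\le G_k(t)\le\beta_{k+1}\sum_{l'}\beta_{l'}\le\tfrac16\beta_{k+1}.$$

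Hence $\alpha_{k+1}\le\Psi(t)_{k+1}\le(\frac12+\frac16)\beta_{k+1}$, and $\Psi$ maps the box into itself. By Brouwer's theorem, it has a fixed point $t$.

Put $Y_*=\sum_{k<K}t_kB_k$ and $T_*=Y_*^TY_*$. By (2.5), $(T_*)_{\pi_k}=t_{k+1}$ for $0\le k<K$. Therefore $Y(T_*)=Y_*$ and $\theta=t_K$. It follows that

$$0<\alpha_K\le\theta\le\beta_K=\frac1{2R},\qquad\|Y_*\|_F^2+\theta^2\le2\sum_{k\ge0}\beta_k^2=\sum_{k\ge1}\beta_k\le\frac1{30}.\qquad∎$$

### B Proof of Lemma 5.1

We use Siegel's lemma in the following form [7, Part D]. A system of $U'$ homogeneous linear equations in $U>U'$ unknowns, with integer coefficients of magnitude at most $H\ge1$, has a nonzero integer solution whose entries have magnitude at most $(UH)^{U'/(U-U')}$.

Put $D=6\binom r{r_1}$ and $\nu=r(eD+r)$. Consider the polynomials $F^\alpha g^j$, where $\alpha$ is a multi-index with $|\alpha|\le\nu$ and $0\le j<D$. Their number is

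$$U=D\binom{\nu+r}r\ge D\,\frac{\nu^r}{r!}.$$

Each has length at most $H=2^{h(\nu+D)}$ and degree at most $\nu+eD$ in each group of variables. The number of monomials with these degree bounds is

$$U'\le\frac{(\nu+eD+r)^r}{r_1!\,r_2!}=\binom r{r_1}\Big(1+\frac1r\Big)^r\frac{\nu^r}{r!}<\frac U2.$$

By Siegel's lemma, there is a nonzero integer polynomial $\Phi(z,\zeta)=\sum c_{\alpha,j}z^\alpha\zeta^j$, with $|c_{\alpha,j}|\le UH$, such that $\Phi(F,g)$ vanishes identically. Expand

$$\Phi(\mu f+z,\zeta)=\sum_\alpha z^\alpha\,\Phi_\alpha(\mu,\zeta).$$

The $\Phi_\alpha$ are integer polynomials of length at most $H'=3^\nu U^2H$, and they are not all zero. Choose $\alpha_*$ with $\Phi_{\alpha_*}\ne0$ and $|\alpha_*|$ minimal.

Fix a small $\mu>0$ and any $z\in\mathbf R^r$. By the inverse function theorem, for small $t$ there is a point $\xi_t$ with $F(\xi_t)=\mu f+tz$, and $\xi_t\to\xi(\mu)$ as $t\to0$. Divide the identity $\Phi(F(\xi_t),g(\xi_t))=0$ by $t^{|\alpha_*|}$ and let $t\to0$. This gives

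$$\sum_{|\alpha|=|\alpha_*|}z^\alpha\,\Phi_\alpha\big(\mu,g(\xi(\mu))\big)=0.$$

Since $z$ is arbitrary, $\Phi_{\alpha_*}(\mu,g(\xi(\mu)))=0$ for every small $\mu>0$.

Now divide $\Phi_{\alpha_*}$ by the highest power of $\mu$ that divides it, and let $\mu\to0$. We find that $\gamma$ is a root of a nonzero integer polynomial of length at most $H'$. Every nonzero root of such a polynomial has magnitude between $1/H'$ and $H'$. Since $\log U\le\log D+\nu+r$,

$$\log H'=O\big(h(\nu+D)\big)=O\Big(h\,e\,r^2\binom r{r_1}\Big).\qquad∎$$
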